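\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\WZ}{\mathrm{WZ}}

\title{Universal multi-user communication with fidelity criteria for dependent sources: guaranteed rates and the price of separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper has three parts. Throughout, random codes are allowed, sources are i.i.d.\ in time, and fidelity means a vanishing probability of excess additive distortion. Alphabets are finite, except in one Gaussian theorem.

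Agarwal, Mitter and Sahai proved that a general, compound medium which can deliver independent sources within given distortions can also carry bits at the rate-distortion rates. Part I removes the independence assumption. For every joint source distribution, under a feasibility condition on the distortion levels, the set of rates carried by all such media is determined exactly, by a multi-letter formula.

Part II reduces this formula to a single letter in three cases: independent two-way conversations whose two directions are dependent, messages with a common destination, and lossless unicast. The first case contains the theorem for independent sources.

Part III answers a question of the same authors on two users who exchange dependent sources. The largest rate by which a medium can fall short of the needs of Wyner--Ziv coding is found exactly. For lossless exchange it is Wyner's common information minus the mutual information. This quantity is unbounded, and it is approached by memoryless two-way channels even when codes are interactive. For jointly Gaussian sources and squared-error levels below the conditional variance, the shortfall is less than half a bit in each direction, and this constant is sharp.
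\end{abstract}

\section{Part I: arbitrarily dependent sources}

\subsection{Introduction and contribution of Part I}

Theorem II.1 of \cite{AMS} concerns $N$ users who share a general, compound medium. It says that if the medium can deliver mutually independent i.i.d.\ sources $X_{ij}$ within distortions $D_{ij}$, then it can carry messages at all rates $R_{ij}<R_{X_{ij}}(D_{ij})$. Optimality of separation follows. The later papers \cite{AMS1,AMS2} restate the theorem and extend it to $\psi$-mixing sources, still with independence between sources. Tian, Chen, Diggavi and Shamai \cite{Tian} prove separation for independent sources on memoryless networks, and for dependent sources on networks of orthogonal links. For dependent sources on other media, separation can fail \cite{CES}. This leaves open which rates such a medium must carry.

Part I determines these rates. Independent messages cannot imitate dependent sources on their own. The dependence has to come from the shared randomness, through a variable $W$ which makes the users' inputs conditionally independent, as in Wyner's common information \cite{Wyner}. The medium does not see $W$, and the optimal decoder exploits this.

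Several ingredients are borrowed. The layered black-box argument is that of \cite{AMS}. A medium which rejects atypical inputs appears in a converse sketched in \cite{ASM}. That paper also proves a point-to-point theorem with a side variable known to the medium. Keeping a variable hidden from a distortion-constrained attacker is the theme of watermarking games \cite{Moulin,Cohen}. The reduction to memoryless channels by a random permutation is Ahlswede's \cite{Ahlswede}.

\subsection{Notation and definitions for Part I}

Logarithms are to base $2$, $h$ is the binary entropy function, and $[N]=\{1,\dots,N\}$. Superscripts denote block-lengths. Distances between distributions are $L^1$ distances unless indicated.

User $i\in[N]$ observes $X_i^n$ and outputs $Y_i^n$. The vector $X=(X_1,\dots,X_N)$ is i.i.d.\ in time, with an arbitrary distribution $P$ on a finite set $\cX=\prod_i\cX_i$. The support of $P$ is $\cX_+$. The outputs lie in a finite set $\cY=\prod_i\cY_i$. There are finitely many distortion functions $d_a:\cX\times\cY\to[0,d_{\max}]$, extended additively to blocks, with levels $D=(D_a)$. In the unicast setting of \cite{AMS}, $X_i=(X_{ij})_{j\ne i}$, $Y_j=(Y_{ij})_{i\neq j}$, and $d_{ij}$ compares $X_{ij}$ with $Y_{ij}$.

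A \emph{medium} is any sequence of transition probabilities from the users' input blocks to their output blocks. A \emph{compound medium} is a set $\cB$ of media. Each user has a modem. The modems share an independent random variable $\Theta$, and do not know which member of $\cB$ is in force. They may interact if the medium is causal. The modems and a medium together form a \emph{black box} $c^n(y^n|x^n)$. Say that $\cB$ \emph{meets} $D$ if there are modems for which, with the source as input,
\begin{equation}\label{meets}
\sup_{\cB}\ \Pr\big(d_a^n(X^n,Y^n)>nD_a\text{ for some }a\big)\to0 .
\end{equation}

For $i\ne j$, user $i$ has a message $M_{ij}$ for user $j$, with $2^{\lfloor nR_{ij}\rfloor}$ values. The tuple $R=(R_{ij})$ is \emph{achievable} if, with some modems, the error probability tends to zero uniformly over messages and over $\cB$. The closure of the set of achievable tuples is $\cC(\cB)$. The \emph{guaranteed region} is
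\[
\cG=\bigcap_{\cB\text{ meets }D}\cC(\cB).
\]

Let $\cV$ be the compact convex set of channels $V(y|x)$ with $E_{P\times V}\,d_a\le D_a$ for all $a$. The following feasibility condition is assumed throughout, and is needed only for converses.

\smallskip
\noindent(F) Some $V_0\in\cV$ has $E_{P\times V_0}\,d_a<D_a$ for every $a$ with $D_a>0$.
\smallskip

\noindent In the unicast setting, (F) holds whenever each source letter has a reproduction of distortion zero.

A \emph{scheme} $\Lambda$ of length $\ell$ consists of finite-valued random variables $W$ and $U_{ij}$, $i\neq j$, and blocks $X_i^\ell$, such that
\begin{itemize}
\item the $U_{ij}$ are mutually independent given $W$;
\item $X_i^\ell$ is a function of $W$ and $U_{i\cdot}=(U_{ij})_{j\ne i}$;
\item the distributions of the $\ell$ letters of $X^\ell$ average to $P$.
\end{itemize}
For $V\in\cV$, let $Y^\ell$ be the output of the memoryless channel $V$ on input $X^\ell$. For $S\subseteq[N]\setminus\{j\}$, write $U_{Sj}=(U_{ij})_{i\in S}$, and let $U_{S^cj}$ be the remaining variables addressed to $j$. Put $R_{Sj}=\sum_{i\in S}R_{ij}$. The region $\cR(\Lambda)$ consists of the nonnegative tuples with
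\begin{equation}\label{scheme}
\ell R_{Sj}\le\min_{V\in\cV} I(U_{Sj};Y_j^\ell\mid U_{S^cj},U_{j\cdot},W)\qquad\text{for all }j,S .
\end{equation}
Randomized maps $(U_{i\cdot},W)\mapsto X_i^\ell$ may be allowed as well. Their randomness is independent of $(U,W)$, so adding it to $W$ does not decrease the right side of \eqref{scheme}.

\subsection{Guaranteed rates over a general, compound medium}

\subsubsection{Theorem and proof}

\begin{theorem}[Guaranteed rates]\label{general}
Assume that random codes are allowed and that (F) holds. For every $P$,
\begin{equation}\label{formula}
\cG=\operatorname{closure}\ \bigcup_\Lambda\cR(\Lambda),
\end{equation}
and there is a compound medium which meets $D$ and has capacity region exactly $\cG$.

Further, the rates are achieved by layering on top of the given modems. If $X^\ell$ is i.i.d.\ $P$ in the scheme used, then the input to the black box has exactly the distribution of the source, so resource consumption is unchanged. For any scheme, a resource constraint which was violated with uniformly vanishing probability remains so.
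\end{theorem}

\begin{IEEEproof}
Let $\cB$ meet $D$. Fix $\Lambda$, $R\in\cR(\Lambda)$ and $\delta\in(0,1/2)$. It is shown first that $(1-2\delta)R$ is achievable. Put $k=\lfloor(1-\delta)n/\ell\rfloor$ and $r=n-k\ell\ge\delta n$.

\emph{Codebook generation:} Draw $W^k$ i.i.d. Given $W^k$, draw an independent codeword $U_{ij}^k$ from $\prod_t p(u_{ij}(t)|w(t))$ for every pair $(i,j)$ and every message value. Draw also $r$ padding letters i.i.d.\ $P$, and a uniform permutation $\Pi$ of $[n]$. All of this is shared.

\emph{Encoding:} User $i$ applies the map of the scheme to $W^k$ and its selected codewords, which gives $k\ell$ letters. It appends its component of the padding. Call the resulting joint sequence $\tilde X^n$. The users feed $\Pi\tilde X^n$ to the black box, and undo $\Pi$ on the outputs to obtain $\tilde Y^n$.

\emph{Joint typicality:} Let $\cV_\eta$ be defined like $\cV$, with $D_a+\eta d_{\max}$ in place of $D_a$. Let $Q_V$ be the distribution of $(W,U,Y^\ell)$ under $V$. User $j$ groups its first $k\ell$ outputs into $k$ blocks. A tuple of incoming messages is \emph{accepted} if the joint type of $W^k$, the user's own codewords, the codewords of the tuple and these $k$ blocks is within $\eta$ of the corresponding marginal of $Q_V$, for some $V\in\cV_\eta$.

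\emph{Decoding:} User $j$ outputs the accepted tuple if there is exactly one, and declares an error otherwise.

Appendix \ref{errors} shows that for small $\eta$ the error probability vanishes uniformly over $\cB$ and over messages. If $X^\ell$ is i.i.d.\ $P$, then so is $\Pi\tilde X^n$. The last assertion of the theorem is Lemma \ref{contiguity}, applied to the conditional probability of a violation given the input.

\emph{The worst media:} For $V\in\cV$, put $V_n=(1-n^{-1/4})V+n^{-1/4}V_0$. Define a medium $c_V$ from $\cX^n$ to $\cY^n$ as follows. If the type of the input is within $n^{-1/4}$ of $P$, the \emph{gate is open}, and the memoryless channel $V_n$ is applied. Otherwise the output is a fixed sequence. The output is released only after the whole input block is in, so modems cannot interact.

The compound medium $\cB^*=\{c_V:V\in\cV\}$ meets $D$ with trivial modems. Indeed, the source opens the gate with probability tending to one. If $D_a=0$, then $d_a=0$ almost surely under $P\times V_n$. If $D_a>0$, then the mean of $d_a$ is below $D_a$ by a fixed multiple of $n^{-1/4}$, and Chebyshev's inequality applies uniformly in $V$.

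\emph{Converse:} The zero tuple lies in the right side of \eqref{formula}; take $\ell=1$ and $W=X$. Let $R$ be achievable over $\cB^*$, with some $R_{ij}>0$, and take the messages independent and uniform. On the fixed output sequence, the estimate of $M_{ij}$ is a function of $(M_{j\cdot},\Theta)$. Hence
\begin{equation}\label{gate}
\Pr(\text{gate closed})\le\Pr(\text{error})+2^{-\lfloor nR_{ij}\rfloor}\to0 .
\end{equation}
So the expected type of the input tends to $P$. Also, the same code has uniformly vanishing error probability over the channels $V_n$ without the gate.

Let $W$ be the tuple of deterministic encoders selected by $\Theta$, which takes finitely many values. Let $U_{ij}=M_{ij}$. By Fano's inequality, for all $j$ and $S$, and uniformly in $V$,
\begin{equation}\label{fano}
nR_{Sj}\le I(U_{Sj};Y_j^n\mid U_{S^cj},U_{j\cdot},W)+o(n),
\end{equation}
where $Y^n$ is the output of $V_n$. Conditioning on $W$ in place of $\Theta$ does not change this mutual information.

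These variables form a scheme, except that the average letter distribution is only close to $P$. Appendix \ref{repair} converts them into a scheme $\Lambda_n$ of length $n+o(n)$ for which \eqref{fano} holds with $V$ in place of $V_n$. Then $(1-o(1))R\in\cR(\Lambda_n)$. Thus $\cC(\cB^*)$ lies in the right side of \eqref{formula}, and the proof is complete.
\end{IEEEproof}

\subsubsection{Two remarks}\label{remarks}

The converse treats each $V$ separately. It therefore also bounds the capacity region of the single medium $c_V$: replace the minimum in \eqref{scheme} by the value at $V$.

With indicator functions as distortion functions, $\cV$ can be confined to an arbitrarily small neighborhood of any given channel on $\cX_+$. The general problem thus includes interference and broadcast channels, and no single-letter formula is claimed for it.

\subsection{Recapitulation for Part I}

For any dependence between the sources, the worst media were identified as memoryless channels behind a typicality gate. This gave the guaranteed region.

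\section{Part II: single-letter regions}

\subsection{Introduction and contribution of Part II}

Section II-D of \cite{AMS} discusses telephony. Different calls are independent, but the two directions of one call are not, so the theorem of \cite{AMS} does not apply. Part II gives a single-letter guaranteed region for this pattern of dependence. It does the same for messages with a common destination and for lossless unicast, both under arbitrary dependence. Variables which make sources conditionally independent have been used before in necessary conditions for a fixed multiple-access channel \cite{Guler}. Here they characterize the worst case over all media.

\subsection{Notation and definitions for Part II}

Let $\cW$ be the set of finite-valued $W$, jointly distributed with $X\sim P$, such that $X_1,\dots,X_N$ are independent given $W$. The output $Y$ is always drawn from $X$ through a channel $V$, so $W-X-Y$ is a Markov chain. For $S\subseteq[N]$, put $X_S=(X_i)_{i\in S}$ and $S^c=[N]\setminus S$.

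In the unicast setting, the sources form \emph{independent conversations} if the pairs $(X_{ij},X_{ji})$, $i<j$, are mutually independent. If $X_{ij}$ and $X_{ji}$ are independent given $W$, define
\begin{equation}\label{J}
J_{ij}(W)=\min I(X_{ij};Y_{ij}\mid X_{ji},W).
\end{equation}
The minimum is over channels $p(y_{ij}|x_{ij},x_{ji})$ with $E\,d_{ij}\le D_{ij}$. These channels do not see $W$.

\subsection{Guaranteed rates for conversations, a common destination and lossless unicast}

\begin{theorem}[Single-letter regions]\label{single}
Assume that random codes are allowed and that (F) holds.
\begin{enumerate}
\item[(a)] For independent conversations, $\cG$ is the closure of the set of $R$ such that, for each pair $i<j$,
\[
R_{ij}\le J_{ij}(W_{ij}),\qquad R_{ji}\le J_{ji}(W_{ij})
\]
for some finite-valued $W_{ij}$ given which $X_{ij}$ and $X_{ji}$ are independent.
\item[(b)] For any $P$ and any distortion functions, the part of $\cG$ in which all messages go to user $N$ is the closure of the set of $(R_{iN})_{i<N}$ such that, for some $W\in\cW$,
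\[
\sum_{i\in S}R_{iN}\le\min_{V\in\cV}I(X_S;Y_N\mid X_{S^c},W)\qquad\text{for all }S\subseteq[N-1].
\]
\item[(c)] In the unicast setting with any $P$, Hamming distortions and all $D_{ij}=0$, $\cG$ is the closure of the set of $R$ such that, for some $W\in\cW$,
\[
\sum_{j\in T}R_{ij}\le H\big((X_{ij})_{j\in T}\mid W\big)\qquad\text{for all }i\text{ and }T\subseteq[N]\setminus\{i\}.
\]
\end{enumerate}
In each case the rates are achieved with unchanged resource consumption.
\end{theorem}

If $X_{ij}$ and $X_{ji}$ are independent, a constant $W_{ij}$ gives $J_{ij}=R_{X_{ij}}(D_{ij})$. Thus (a) contains the rate guarantee of \cite[Theorem II.1]{AMS}.

All three converses rest on one cut-set bound.

\begin{lemma}\label{cut}
For every scheme there is a $W'\in\cW$ with the following property. If $R$ satisfies \eqref{scheme} with the minimum replaced by the value at some $V\in\cV$, then for that $V$ and all disjoint $S,T\subseteq[N]$,
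\[
\sum_{i\in S,\,j\in T}R_{ij}\le I(X_S;Y_T\mid X_{S^c},W').
\]
\end{lemma}

\begin{IEEEproof}
Let $U_S$ collect all $U_{i\cdot}$ with $i\in S$, and let $U_{S^c}$ collect the others. Since the $U_{ij}$ are independent given $W$,
\begin{align*}
\ell\sum_{j\in T}R_{Sj}
&\le\sum_{j\in T}I(U_{Sj};Y_T^\ell\mid U_{S^c},W)\le I(U_S;Y_T^\ell\mid U_{S^c},W)\\
&\le\sum_{t=1}^\ell\big[H(Y_T(t)\mid X_{S^c}(t),W)-H(Y_T(t)\mid X(t))\big].
\end{align*}
Take $t$ uniform on $[\ell]$ and $W'=(W,t)$. The letter $X(t)$ has distribution $P$, and its components are independent given $W'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{single}]
Each scheme below has $X^\ell$ i.i.d.\ $P$, which gives the statement on resources.

\emph{Conversations:} Take the triples $(W_{ij},X_{ij},X_{ji})$, $i<j$, independent, and write $W_{ji}=W_{ij}$. Use $\ell=1$, $W=(W_{ij})$ and $U_{ij}=X_{ij}$. For every $V\in\cV$, the mutual information in \eqref{scheme} is at least
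\[
\sum_{i\in S}\big[H(X_{ij}\mid X_{ji},W_{ij})-H(X_{ij}\mid Y_{ij},X_{ji},W_{ij})\big].
\]
The other conversations are independent of $(W_{ij},X_{ij},X_{ji})$. Averaging $V$ over them gives a channel which is admissible in \eqref{J}. So the sum is at least $\sum_{i\in S}J_{ij}(W_{ij})$.

Conversely, let $R\in\cR(\Lambda)$, and take $W'$ from Lemma \ref{cut}. Then $X_{ij}$ and $X_{ji}$ are independent given $W'$. Let $V$ be the product of the channels attaining the $J_{ij}(W')$, and take $S=\{i\}$, $T=\{j\}$. The outputs $Y_{kj}$, $k\ne i$, are independent noisy functions of $X_{S^c}$, and contribute nothing. Hence
\[
R_{ij}\le H(Y_{ij}\mid X_{ji},W')-H(Y_{ij}\mid X_{ij},X_{ji})=J_{ij}(W').
\]

\emph{Common destination:} Use $\ell=1$, $U_{iN}=X_i$ for $i<N$, and $U_{N1}=X_N$, with all other $U_{ij}$ constant. The converse is Lemma \ref{cut} with $T=\{N\}$.

\emph{Lossless unicast:} The converse is Lemma \ref{cut} with $S=\{i\}$ and $Y_{ij}=X_{ij}$.

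Achievability uses the following consequence of \cite[Theorem 1]{Yassaee}. Let $(W,A_1,\dots,A_p)$ be i.i.d.\ and finite-valued, and let $\sum_{j\in T}r_j<H(A_T|W)$ for all nonempty $T$. Then there are maps $f_j$ into sets of size $2^{\lfloor\ell r_j\rfloor}$ such that $(f_j(A_j^\ell))_j$ is, up to vanishing total variation, uniform and independent of $W^\ell$.

Take $(W^\ell,X^\ell)$ i.i.d. For each user $i$, apply this result to the sources $X_{ij}$ with $R_{ij}>0$, at rates $(1-\delta)R_{ij}$. By maximal coupling given $W^\ell$, there is an exactly uniform $U_{i\cdot}$, independent of $W^\ell$, which equals $(f_{ij}(X_{ij}^\ell))_j$ with probability $1-o(1)$. Make these couplings independently for different users, given $W^\ell$.

The result is a scheme with randomized maps. Every $V\in\cV$ gives $Y_{ij}=X_{ij}$ on $\cX_+$. By Fano's inequality, the right side of \eqref{scheme} is at least $\ell(1-\delta)R_{Sj}-o(\ell)$. Let $\ell\to\infty$, and then $\delta\to0$.
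\end{IEEEproof}

\subsection{Recapitulation for Part II}

In three cases, a cut-set bound conditioned on a Wyner variable was shown to be the guaranteed region.

\section{Part III: How much does separation cost?}

\subsection{Introduction and contribution of Part III}

Section II-D of \cite{AMS} ends with a question. Two users exchange dependent sources over a general medium. Is separation optimal, and if not, is it approximately optimal in the sense of \cite{Tian}?

Separation is optimal when the two directions use separate memoryless channels \cite{Maor,Agarwal}, and for some special two-way channels \cite{Weng}. It can fail on others \cite{Shannon61,Gunduz}. Part III computes the worst-case loss for a given pair of sources. The loss is measured in rate, as in \cite{Tian}.

\subsection{Notation and definitions for Part III}

There are two users. Source $X_k$ is reproduced at the other user as $\hat X_k$, with distortion function $d_k$ and level $D_k$. Every source letter is assumed to have a reproduction of distortion zero, so (F) holds. Write $R_1,J_1$ for $R_{12},J_{12}$, and $R_2,J_2$ for $R_{21},J_{21}$. \emph{Lossless exchange} means Hamming distortion with $D_1=D_2=0$.

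In a separation architecture, each source is compressed by a Wyner--Ziv code \cite{WZ}, with the other source as decoder side information, and the bits are sent reliably. The dependence between the two bit streams is harmless, because reliability is uniform over messages. Let $R_k^{\WZ}$ be the Wyner--Ziv rate.

Let $R_1^{c}=\min I(X_1;\hat X_1|X_2)$ subject to $E\,d_1\le D_1$, and define $R_2^c$ symmetrically. These conditional rate-distortion functions satisfy $R_k^c\le R_k^{\WZ}$, with equality for lossless exchange. Put
\[
L=\sum_{k=1}^2(R_k^{\WZ}-R_k^c),\qquad I=I(X_1;X_2),\qquad C=\min_{W\in\cW}I(W;X_1,X_2).
\]
Here $C$ is Wyner's common information, and the minimum is attained \cite{Wyner}.

The \emph{shortfall} of a compound medium and the \emph{price of separation} are
\[
\Delta(\cB)=\inf_{R\in\cC(\cB)}\sum_{k=1}^2(R_k^{\WZ}-R_k)^+,\qquad
\Delta=\sup_{\cB\text{ meets }D}\Delta(\cB).
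\]
Thus $\Delta=0$ says that separation is optimal on every medium, up to the arbitrarily small rate margin which is also present in \cite{AMS}.

\subsection{The price of separation over a general, compound medium}

\begin{theorem}[Price of separation]\label{price}
For finite alphabets and random codes,
\begin{equation}\label{Delta}
\Delta=R_1^{\WZ}+R_2^{\WZ}-\sup_{W\in\cW}\big[J_1(W)+J_2(W)\big],
\end{equation}
and this value is attained by a single, known medium. Further, $L\le\Delta\le L+C-I$. For lossless exchange, $\Delta=C-I$.
\end{theorem}

\begin{IEEEproof}
Since $W-(X_1,X_2)-\hat X_1$ is a Markov chain,
\[
I(X_1;\hat X_1|X_2,W)=I(X_1;\hat X_1|X_2)-I(W;\hat X_1|X_2),
\]
and the last term lies between $0$ and $I(W;X_1|X_2)$. Therefore
\begin{equation}\label{sandwich}
R_1^c-I(W;X_1|X_2)\le J_1(W)\le R_1^c,
\end{equation}
and symmetrically for $J_2$. By Theorem \ref{single}(a), every $\cB$ which meets $D$ has $(J_1(W),J_2(W))\in\cC(\cB)$. Since $J_k(W)\le R_k^{\WZ}$, this proves that $\Delta$ is at most the right side of \eqref{Delta}.

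For the reverse inequality, put
\[
F(W,V)=I(X_1;\hat X_1|X_2,W)+I(X_2;\hat X_2|X_1,W).
\]
The two distortion constraints concern different outputs, so $\min_VF(W,V)=J_1(W)+J_2(W)$. Identify $W$ with a finitely supported probability measure on product distributions whose mean is $P$. These measures form a convex set, on which $F$ is affine. In $V$, the function $F$ is convex and continuous on the compact convex set $\cV$.

Under these conditions, the minimax theorem \cite{Fan} gives a $V^*$ with $\sup_WF(W,V^*)=\sup_W\min_VF(W,V)$. By Section \ref{remarks} and Lemma \ref{cut}, every pair in $\cC(\{c_{V^*}\})$ has $R_1+R_2\le\sup_WF(W,V^*)$. This proves \eqref{Delta}.

For $W\in\cW$, conditional independence gives
\begin{equation}\label{identity}
I(W;X_1|X_2)+I(W;X_2|X_1)=I(W;X_1,X_2)-I .
\end{equation}
With \eqref{sandwich}, this yields the two bounds. For lossless exchange, $L=0$ and $J_1(W)=H(X_1|W)$, so the left inequality in \eqref{sandwich} is an equality. Hence $\Delta=C-I$.
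\end{IEEEproof}

\begin{corollary}\label{iff}
For a finite-alphabet pair $(X_1,X_2)$, the price $\Delta$ is zero for all distortion functions and levels if and only if $X_1$ and $X_2$ are independent given some $K$ which is a function of $X_1$ and also a function of $X_2$.
\end{corollary}

\begin{IEEEproof}
Suppose that $K$ exists. Taking $W=K$ in \eqref{identity} gives $C=I$. Also
\[
I(X_1;\hat X_1|X_2)=I(X_1;\hat X_1,X_2|K)\ge I(X_1;\hat X_1|K).
\]
So $R_1^c$ is at least the rate-distortion function of $X_1$ given $K$. Both users know $K$, so that rate is at least $R_1^{\WZ}$. The same holds for $X_2$. Hence $L=0$ and $\Delta=0$.

Conversely, lossless exchange gives $C=I$. The remaining step is the known characterization of this equality. By \eqref{identity}, an optimal $W$ has $P_{W|X_1X_2}=P_{W|X_1}=P_{W|X_2}$ on the support. Let $K$ be this conditional distribution. Then
\[
H(K)+I(X_1;X_2|K)=I=I(W;X_1,X_2)=I(W;K)\le H(K),
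\]
so $I(X_1;X_2|K)=0$.
\end{IEEEproof}

\emph{The price is unbounded.} Let $(X_1,X_2)$ be uniform on the pairs in $\mathbb F_2^b\times\mathbb F_2^b$ with inner product $1$, and let the exchange be lossless. Separation needs $b-1$ bits in each direction.

Given $W=w$, the support of the pair is a product set $A_1\times A_2$ on which the inner product is $1$. If $A_2$ spans a space of dimension $p$, then $|A_1|\le2^{b-p}$ and $|A_2|\le2^{p-1}$. So $H(X_1|W)+H(X_2|W)\le b-1$. Time sharing between $W=X_1$ and $W=X_2$ attains this bound. Hence $\cG$ is the triangle $R_1+R_2\le b-1$, and $\Delta=b-1$. A medium can thus exchange these sources in both directions at once, and yet be only half-duplex for bits.

\subsection{Gaussian sources}

The definitions extend to real alphabets without change. Let $X_1,X_2$ be standard jointly Gaussian with correlation $\rho\in(0,1)$. Let the distortion be squared error, with $0<D_k<\sigma^2:=1-\rho^2$. Then $R_k^{\WZ}=\frac12\log(\sigma^2/D_k)$ \cite{Wyner78}. Define $\nu_k$ by $1/\nu_k=1/D_k-1/\sigma^2$.

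\begin{theorem}[Gaussian sources]\label{gauss}
With random codes, $\cG$ is the set of nonnegative pairs such that, for some $v_1,v_2\in[0,1]$,
\begin{equation}\label{gaussregion}
R_k\le\tfrac12\log\Big(1+\frac{v_k}{\nu_k}\Big),\quad k=1,2,\qquad(1-v_1)(1-v_2)\ge\rho^2 .
\end{equation}
It is the capacity region of a single medium which meets $D$. In particular, every medium which meets $D$ supports, in both directions at once, the rates
\begin{equation}\label{halfbit}
R_k^{\WZ}-\tfrac12\log\frac{1+\rho}{1+\rho D_k/\sigma^2}\ >\ R_k^{\WZ}-\tfrac12 .
\end{equation}
If $D_1=D_2$, then $\Delta=\log\frac{1+\rho}{1+\rho D_1/\sigma^2}$. This is positive, and its supremum is one bit.
\end{theorem}

\begin{IEEEproof}
The region \eqref{gaussregion} is proved in Appendix \ref{gaussproof}. The choice $v_1=v_2=1-\rho$ gives \eqref{halfbit}. The admissible set of $(v_1,v_2)$ is convex and symmetric, and the rate bounds are concave in it. So this choice maximizes the sum rate when $D_1=D_2$, which gives $\Delta$. For the supremum, let $D_1/\sigma^2\to0$ and $\rho\to1$.
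\end{IEEEproof}

\subsection{Memoryless two-way channels}

The media used so far have memory and leave no room for interaction. For lossless exchange, neither feature is responsible for the price.

\begin{theorem}[Memoryless channels]\label{dmc}
Consider lossless exchange of finite-alphabet sources. For every $\eta>0$ there is a discrete memoryless two-way channel, used once per source pair, with two properties. It meets $D$ with interactive modems. Every rate pair achievable on it by interactive random codes satisfies
\[
R_1+R_2\le H(X_1,X_2)-C+\eta .
\]
Hence the supremum of the shortfall over discrete memoryless two-way channels which meet $D$ is $C-I$.
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon\in(0,1)$ and a large $\ell$. The input letters are blocks $A\in\cX_1^\ell$ and $B\in\cX_2^\ell$. Call $(A,B)$ typical if its type is within $\epsilon$ of $P$. Both users receive the same output $Z$. It equals $(A,B)$ with probability $(1+\epsilon)/\ell$ if the pair is typical, and with probability $\epsilon/\ell$ if it is not. Otherwise $Z$ is an erasure.

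The users cut the sources into blocks of length $\ell$, and repeat each pair of blocks until it is revealed. The expected number of uses per pair is at most
\[
\frac{\ell}{1+\epsilon}+\frac{\ell}{\epsilon}\Pr(\text{atypical}),
\]
which is less than $\ell$ for large $\ell$. By the law of large numbers, $n$ source pairs are exchanged in $n$ uses with probability tending to one.

The bound on the sum rate is a dependence-balance argument in the manner of \cite{Hekstra}. It is given in Appendix \ref{dmcproof}. It makes the shortfall at least $C-I-\eta$, and Theorem \ref{price} makes it at most $C-I$.
\end{IEEEproof}

\subsection{Discussion}

It matters that the medium does not see $W$. The conditional theorem of \cite{ASM}, applied to each direction, gives the rates $R_{X_k|W}(D_k)$. In the Gaussian case these are at most $\frac12\log\max(1,v_k/D_k)$, where $v_k=E\operatorname{Var}(X_k|W)$ obeys the constraint in \eqref{gaussregion}. For $0<v_k<\sigma^2$ this is strictly below the true value
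\[
\tfrac12\log\big(v_k/D_k+1-v_k/\sigma^2\big).
\]

Two restrictions should be noted. For lossy exchange, the price is shown to be attained by general media; it is not claimed to be approached by memoryless channels. Also, the separation architecture considered uses one-shot Wyner--Ziv codes in each direction, and not interactive source codes.

\subsection{Recapitulation for Part III}

For two users with finite-alphabet sources, separation is optimal on all media and for all fidelity criteria exactly when the sources are independent given a common part. It is within half a bit per direction for Gaussian sources. No bound on the loss holds uniformly over all sources.

\section{Recapitulation}

The independence assumption in the multi-user theorem of \cite{AMS} was removed, and the rates which remain guaranteed were determined. Single-letter evaluation of these rates gave the exact price of separation for a two-way exchange.

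\appendices

\section{Error analysis in the proof of Theorem \ref{general}}\label{errors}

Fix the transmitted messages. No bound below depends on them. The first step transfers the guarantee \eqref{meets} to the coded input, which need not be i.i.d.

\begin{lemma}\label{contiguity}
For every $A>0$ there is a constant $\lambda$ such that, for all large $n$ and all $g:\cX^n\to[0,1]$,
\[
E\,g(\Pi\tilde X^n)\le\frac{|\cX|\,\ell}{A^2}+\lambda\,E_{P^n}\,g .
\]
\end{lemma}

\begin{IEEEproof}
Let $s=|\cX_+|$. Every letter of $\tilde X^n$ lies in $\cX_+$, because the letter distributions of the scheme average to $P$. Let $\Gamma$ be the vector of letter counts of $\tilde X^n$. Its mean is $nP$, and each coordinate has variance at most $k\ell^2+r\le n\ell$. Hence
\[
\Pr(\|\Gamma-nP\|_\infty>A\sqrt n)\le|\cX|\ell/A^2 .
\]

Two standard consequences of Stirling's formula are used. A multinomial $(r,P)$ vector takes any one value with probability at most $\lambda_1r^{-(s-1)/2}$. For large $n$, a multinomial $(n,P)$ vector takes each possible value within $A\sqrt n$ of $nP$ with probability at least $\lambda_2n^{-(s-1)/2}$. Here $\lambda_1$ depends on $P$, and $\lambda_2>0$ depends on $P$ and $A$.

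The counts of the padding are an independent multinomial $(r,P)$ summand of $\Gamma$, so the first bound holds for $\Gamma$ too. Both $\Pi\tilde X^n$ and the source are uniform on each type class. Since $r\ge\delta n$, their likelihood ratio on the types within $A\sqrt n$ of $nP$ is at most $\lambda=\lambda_1\delta^{-(s-1)/2}/\lambda_2$.
\end{IEEEproof}

An error implies one of three events.

\emph{The event $\mathcal E_0$:} the type of $\tilde X^n$ is not within $\eta$ of $P$, or some distortion level is exceeded. Types and distortions are unchanged by $\Pi$. Apply Lemma \ref{contiguity} to the conditional probability of this event given the input of the black box. Let $n\to\infty$, and then $A\to\infty$. By \eqref{meets}, $\Pr(\mathcal E_0)\to0$ uniformly over $\cB$.

\emph{The event $\mathcal E_1$:} $\mathcal E_0$ does not occur, and some user does not accept the true tuple. Given the codebooks and the padding, $\tilde Y^n$ is produced from $\tilde X^n$ by
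\[
\bar c(y^n|x^n)=\frac1{n!}\sum_\pi c^n(\pi y^n|\pi x^n).
\]
For fixed $x^n$, this is constant on each conditional type class. Let $V$ be the conditional type of $y^n$ given $x^n$, with a fixed convention for letters absent from $x^n$. The bounds on the size of a conditional type class \cite[Ch.~2]{CK} give
\[
\bar c(y^n|x^n)\le(n+1)^{|\cX||\cY|}\,V^n(y^n|x^n).
\]
Outside $\mathcal E_0$, this $V$ belongs to $\cV_\eta$. There are at most $(n+1)^{|\cX||\cY|}$ such $V$.

Under the memoryless channel $V$, the $k$ transmitted tuples $(W,U,Y^\ell)$ are i.i.d.\ $Q_V$. By Hoeffding's inequality, their type is farther than $\eta$ from $Q_V$ with probability $2^{-\Omega(k)}$, uniformly in $V$. Hence
\[
\Pr(\mathcal E_1)\le(n+1)^{2|\cX||\cY|}\,2^{-\Omega(k)}\to0 .
\]

\emph{The event $\mathcal E_2$:} some user $j$ accepts a wrong tuple. Let $S$ be the set of its wrong coordinates, so that $R_{Sj}>0$. Put $B=(U_{S^cj},U_{j\cdot},Y_j^\ell)$. Given $W^k$, the wrong codewords are independent of $B^k$, whatever the medium. So they form a given joint type $q$ with $(W^k,B^k)$ with probability at most $2^{-kI_q(U_{Sj};B|W)}$.

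Under $Q_V$ with $V\in\cV$, this conditional mutual information is the one in \eqref{scheme}, and so it is at least $\ell R_{Sj}$. The compact sets $\cV_\eta$ decrease to $\cV$. By continuity, for small $\eta$ every accepted type has $I_q\ge(1-\delta/2)\ell R_{Sj}$.

There are at most $2^{n(1-2\delta)R_{Sj}}$ such tuples, and polynomially many types. Also $k\ell(1-\delta/2)\ge(1-3\delta/2)n-\ell$. The union bound therefore gives $\Pr(\mathcal E_2)\to0$, uniformly over $\cB$.

\section{From a code to a scheme in the proof of Theorem \ref{general}}\label{repair}

The expected type of the input tends to $P$. It is made equal to $P$ in two steps.

\emph{Support:} Let $\zeta_n\to0$ be the expected fraction of input letters outside $\cX_+$. Choose $\tau=\tau_n\to0$ with $\zeta_n/\tau^N\to0$. Given $W=w$, the letter at time $t$ has a product distribution $\prod_ip_i$. Call $(t,w)$ \emph{bad} if this distribution puts mass at least $\tau^N$ outside $\cX_+$.

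At bad pairs, let the users send the components of a fixed element of $\cX_+$. At other pairs, let user $i$ replace any letter with $p_i<\tau$ by its most likely letter. For large $n$, every tuple then sent at a pair which is not bad has original probability at least $\tau^N$, and so it lies in $\cX_+$. The new input of user $i$ is still a function of $(U_{i\cdot},W)$. The expected fraction of changed letters is at most $\zeta_n/\tau^N+\tau\sum_i|\cX_i|\to0$.

Let $Y'^n$ be the output of $V$ on the new input. It can be coupled with $Y^n$, the output of $V_n$ on the old input, so that they differ in an expected fraction at most $\beta_n$ of the positions. Here $\beta_n\to0$ does not depend on $V$. By Fano's inequality,
\[
H(Y_j^n|Y_j'^n)\le n\big(h(\beta_n)+\beta_n\log|\cY|\big)=o(n).
\]
Hence \eqref{fano} holds with $Y'$ in place of $Y$.

\emph{Mean:} The new expected type $P_n$ is supported on $\cX_+$ and tends to $P$. If $P_n\ne P$, put
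\[
r=\Big\lceil n\|P_n-P\|_\infty\big/\min_{x\in\cX_+}P(x)\Big\rceil=o(n).
\]
Then $P+(n/r)(P-P_n)$ is a probability distribution. Append $r$ independent letters with this distribution, and include them in $W$. The average letter distribution is now exactly $P$, and no mutual information in \eqref{fano} has decreased. This is the scheme $\Lambda_n$.

\section{The region in Theorem \ref{gauss}}\label{gaussproof}

For vectors in $\mathbb R^n$, put $a\cdot b=\frac1n\sum_ta(t)b(t)$ and $|a|^2=a\cdot a$. Superscripts $n$ are dropped.

\emph{Codebook generation:} By monotonicity and closure, it suffices to take $(1-v_1)(1-v_2)=\rho^2$ and $0<v_k<\sigma^2$. Share an i.i.d.\ standard Gaussian vector $W$. User $k$ has a shared codebook of independent i.i.d.\ $N(0,v_k)$ vectors. It sends $X_k=\sqrt{1-v_k}\,W+Z_k$, where $Z_k$ is the codeword of its message. The input of the black box then has exactly the distribution of the source.

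\emph{Decoding:} Consider the first direction, and write $v,Z,D,\nu$ without the index. Put
\[
E=X_1-\rho X_2,\qquad A=\sqrt{1-v}\,W-\rho X_2,\qquad \hat E=\hat X_1-\rho X_2 .
\]
Then $E=A+Z$, and user 2 knows $A$ and $\hat E$. Let $u=\hat E/|\hat E|$, and let $u'$ be the component of $u$ orthogonal to $A$. User 2 chooses the codeword whose squared cosine with $u'$ is largest.

\emph{Error analysis:} Below, $o(1)$ denotes terms which vanish in probability, uniformly over $\cB$. Put $\theta=v/\sigma^2$ and $G=\theta E-Z$. The Gaussian vector $G$ is uncorrelated with $E$ and with $X_2$. So it is independent of the input of the black box, and hence of $u$. Therefore $G\cdot u=o(1)$.

Put $s=E\cdot u$ and $\kappa=s^2/\sigma^2$. With probability tending to one, $|E-\hat E|^2\le D$, while $|E|^2=\sigma^2+o(1)$. Then $\hat E\neq0$ and $|E|^2-s^2\le D$. Consequently
\[
\kappa_0-o(1)\le\kappa\le1+o(1),\qquad\text{where }\kappa_0=1-D/\sigma^2 .
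\]

Since $Z=\theta E-G$ and $A=(1-\theta)E+G$,
\[
Z\cdot u=\theta s+o(1),\qquad A\cdot u=(1-\theta)s+o(1).
\]
By the law of large numbers, $|Z|^2=\theta\sigma^2+o(1)$, $|A|^2=(1-\theta)\sigma^2+o(1)$ and $A\cdot Z=o(1)$. Hence $Z\cdot u'=\theta s+o(1)$ and $|u'|^2=1-(1-\theta)\kappa+o(1)$. The squared cosine of the true codeword with $u'$ is therefore
\[
\frac{\theta\kappa}{1-(1-\theta)\kappa}+o(1)\ \ge\ \gamma-o(1),\qquad\gamma:=\frac{\theta\kappa_0}{1-(1-\theta)\kappa_0}.
\]

A wrong codeword is isotropic and independent of $u'$. Its squared cosine has the beta distribution with parameters $\frac12$ and $\frac{n-1}2$, so it exceeds a fixed $\gamma'\in(0,1)$ with probability $(1-\gamma')^{n/2}2^{o(n)}$. By the union bound, all rates below $-\frac12\log(1-\gamma)$ are achievable. Finally,
\[
\frac1{1-\gamma}=1+\frac{\theta\kappa_0}{1-\kappa_0}=1+\frac v\nu .
\]
The second direction is symmetric and uses the same transmission.

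\emph{Converse:} Let the gate be open when $|x_1|^2$, $|x_2|^2$ and $x_1\cdot x_2$ are within $n^{-1/4}$ of $1$, $1$ and $\rho$. If it is closed, both outputs are zero. If it is open, user 2 receives
\[
\rho x_2+\frac{\sigma^2}{\sigma^2+\nu_{1,n}}\,(x_1-\rho x_2+N_1),
\]
and user 1 receives the symmetric expression. Here $N_1,N_2$ are independent i.i.d.\ Gaussian noises with variances $\nu_{k,n}=(1-n^{-1/4})\nu_k$. Without the gate, the mean distortion is $(1/\sigma^2+1/\nu_{k,n})^{-1}$, which is below $D_k$ by order $n^{-1/4}$. By Chebyshev's inequality, the medium meets $D$.

Take a sequence of codes achieving a nonzero rate pair, with uniform messages. As in \eqref{gate}, the gate is open with probability tending to one. Replace every codeword with $|x_k|^2>1+n^{-1/4}$ by zero, and remove the gate. Neither change has any effect when the gate would have been open, so the error probability still vanishes. Now $|X_k|^2\le1+o(1)$ always, and the mean of $X_1\cdot X_2$ is $\rho+o(1)$.

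Let $\bar X_k$ be the conditional mean of $X_k$ given $\Theta$, and let $v_k$ be the mean of $|X_k-\bar X_k|^2$. The inputs are independent given $\Theta$, so $X_1\cdot X_2$ and $\bar X_1\cdot\bar X_2$ have the same mean. By the Cauchy--Schwarz inequality,
\[
\rho-o(1)\le\sqrt{(1+o(1)-v_1)(1+o(1)-v_2)} .
\]
By Fano's inequality and the Gaussian bound on entropy,
\[
nR_1\le I(X_1;X_1+N_1\mid\Theta)+o(n)\le\frac n2\log\Big(1+\frac{v_1}{\nu_{1,n}}\Big)+o(n),
\]
and similarly for $R_2$. A convergent subsequence of $(v_1,v_2)$ gives \eqref{gaussregion}.

\section{The sum-rate bound in Theorem \ref{dmc}}\label{dmcproof}

Take $\ell\ge4$ so large that $h_\ell:=h(2/\ell)\le\epsilon/2$. Consider an interactive code of length $n$, with independent uniform messages $M_1,M_2$. Put $F_t=(\Theta,Z^{t-1})$. The input $A_t$ is a function of $(M_1,F_t)$, and $B_t$ is a function of $(M_2,F_t)$.

Let $G_t$ indicate that $Z_t$ is not an erasure, and let $g_t=\Pr(G_t=1)$. Then $g_t\le(1+\epsilon)/\ell$ and $H(G_t)\le h_\ell$. Define
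\begin{gather*}
\alpha=\frac1n\sum_tg_tH(A_t|B_t,F_t,G_t=1),\qquad
\beta=\frac1n\sum_tg_tH(B_t|A_t,F_t,G_t=1),\\
\gamma=\frac1n\sum_tg_tH(A_t,B_t|F_t,G_t=1).
\end{gather*}
The chain rule gives
\begin{gather*}
I(M_1;Z^n|M_2,\Theta)\le n(\alpha+h_\ell),\qquad I(M_2;Z^n|M_1,\Theta)\le n(\beta+h_\ell),\\
I(M_1,M_2;Z^n|\Theta)\ge\sum_tI(M_1,M_2;Z_t|F_t,G_t)=n\gamma .
\end{gather*}
Since the messages are independent, the third mutual information is at most the sum of the first two. Also $\alpha+\beta\le\gamma$. With Fano's inequality, it follows that
\begin{equation}\label{balance}
\gamma-\alpha-\beta\le\epsilon,\qquad R_1+R_2\le\gamma+\epsilon+o(1).
\end{equation}

Put $\kappa=\frac\ell n\sum_tg_t\le1+\epsilon$. If $\kappa<\sqrt\epsilon$, then $\gamma\le\sqrt\epsilon\log|\cX|$. Suppose that $\kappa\ge\sqrt\epsilon$. Draw $t$ with probability proportional to $g_t$, condition on $G_t=1$, and draw $s$ uniformly from $[\ell]$. Let $X'=(X_1',X_2')=(A_t(s),B_t(s))$. Let $W$ consist of $t$, $s$, $F_t$ and the first $s-1$ letters of $A_t$ and $B_t$. By the chain rule,
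\[
\gamma=\kappa H(X'|W),\qquad\alpha\le\kappa H(X_1'|X_2',W),\qquad\beta\le\kappa H(X_2'|X_1',W).
\]
So \eqref{balance} gives $I(X_1';X_2'|W)\le\epsilon/\kappa\le\sqrt\epsilon$.

The distribution of $X'$ is the mean type of a revealed pair of blocks. Such a pair is atypical with probability at most $\epsilon/\kappa$. Hence the distribution of $X'$ is within $\epsilon+2\epsilon/\kappa\le3\sqrt\epsilon$ of $P$.

Let $\psi(\xi)$ be the supremum of $H(X'|W)$ over all $(X',W)$ such that the distribution of $X'$ is within $\xi$ of $P$ and $I(X_1';X_2'|W)\le\xi$. By Carath\'eodory's theorem, $W$ may be restricted to $|\cX|+2$ values. Compactness then gives
\[
\psi(\xi)\to\psi(0)=H(X_1,X_2)-C\qquad\text{as }\xi\to0 .
\]
In both cases,
\[
R_1+R_2\le\max\big\{\sqrt\epsilon\log|\cX|,\ (1+\epsilon)\psi(3\sqrt\epsilon)\big\}+\epsilon .
\]
For small $\epsilon$, the right side is at most $H(X_1,X_2)-C+\eta$.

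\end{document}
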